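\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pf}[1]{\par\smallskip\noindent\textbf{#1.} }
\newcommand{\done}{\hfill$\Box$\par\smallskip}

\begin{document}

\title{When Safety Sets of Interconnected Systems Can Be Built from Lower Dimensional Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a robustly invariant safety set can be assembled, by finitely many unions and intersections, from sets in lower dimensional spaces. The dynamics are locally Lipschitz, each subsystem has its own bounded input, and the safe region is bounded. If each lower dimensional set involves one subsystem, such a safety set exists if and only if the system remains robustly safe when its subsystems run on arbitrary independent clocks. If the sets involve prescribed, possibly overlapping groups of subsystems, all robustly safe systems have such a safety set if and only if every two subsystems share a group. For smooth systems without inputs, almost all robustly safe systems have one if and only if the overlap graph satisfies a weighted toughness condition, which a ring of pairs does. In each positive case the set is certified by a max--min barrier function with affine pieces.
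\end{abstract}

\section{Introduction}

A system is safe if no trajectory from its initial set reaches a forbidden state. Barrier functions prove this by a differential inequality \cite{prajna,ames}, and input-to-state safety (ISSf) extends the method to systems with disturbances \cite{kolathaya}. When the whole state is treated at once, nothing is lost: under suitable boundedness assumptions, every robustly safe system has a barrier function \cite{ratschan,liu,maghenem}.

For large systems one would rather work with the subsystems. Lyu, Xu and Hong \cite{lyu} proposed to take the minimum of rescaled subsystem barrier functions under a small-gain condition, so that a high dimensional safety set arises from lower dimensional ones. Small-gain conditions have since been given for constraints of high relative degree \cite{lyu2} and for large networks \cite{wang}. Products of local invariant sets also underlie assume--guarantee reasoning \cite{saoud}, and unions and intersections of constraints are handled by nonsmooth barrier functions \cite{glotfelter}. These results give sufficient conditions. Recently, \cite{cherkaoui} showed that a \emph{given} product set, under a mild regularity condition, is invariant exactly when its factors are. For discrete-time monotone systems, min--max separable certificates are constructed in \cite{alavi}.

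This leaves open the converse question behind \cite{lyu}: \emph{which systems have a safety set that can be built from lower dimensional sets at all, and which lower dimensional spaces are needed?} If a small-gain test fails, the fault may lie with the gains, with the local functions, or with the decomposition itself. We are not aware of an earlier criterion for the last possibility.

We give three exact answers, for a compact initial set, a bounded safe region, and separate bounded inputs. The lower dimensional sets are arbitrary, and may be combined by any finite number of unions and intersections.
\begin{itemize}
\item Sets that each involve one subsystem suffice if and only if the system is robustly safe under independent clocks (Theorem~\ref{thm:clock}). No clocks appear in the model; the product structure of the set forces this property.
\item Sets on prescribed groups of subsystems suffice for all robustly safe systems if and only if every pair of subsystems lies in a group (Theorem~\ref{thm:pairs}).
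\item For smooth systems without inputs, they suffice for almost all robustly safe systems if and only if the overlap graph satisfies a weighted form of Chv\'atal's toughness condition \cite{chvatal} (Theorem~\ref{thm:tough}). For such systems, two lower dimensional coordinate spaces suffice exactly when they share at least two coordinates.
\end{itemize}
These are existence results. The formula that combines the local sets may be very long, and no efficient algorithm is claimed. Sums of local functions, as in \cite{coogan}, form a different class of certificates.

Several tools have earlier sources. Reachability between sign cells, with steps excluded by Lie derivatives, is the qualitative abstraction of \cite{tiwari}. Polygonal attracting blocks with unrestricted normals are studied in \cite{boczko}. A link between product sets and asynchrony is classical for fixed-point iterations \cite{bertsekas,uresin}. The genericity proof uses Jacobian extensions as in \cite{boardman} and a jet count of the kind used in \cite{gauthier}.

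\textbf{Notations and Terminologies.} Let $V=\{1,\dots,N\}$ with $N\ge2$. A vector $x\in\R^n$ has blocks $x_i\in\R^{n_i}$, $i\in V$. For $E\subset V$, $x_E$ collects the blocks in $E$, and $n_E=\sum_{i\in E}n_i$. We write $|x|$ for the Euclidean norm and $|x|_\infty=\max_i|x_i|$. Gradients are row vectors. A row vector is \emph{supported on} $E$ if its other blocks vanish. Smooth means $C^\infty$, and $\R_+=[0,\infty)$.

\section{Preliminaries}

Consider the interconnected system
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x,u_i),\qquad u_i\in U_i,\quad i\in V,
\end{equation}
where $f_i$ is locally Lipschitz and $U_i$ is nonempty and compact. Put $U=\prod_iU_i$, and let $f(x,u)$ be the full vector field. Throughout, the initial set $X_0$ is nonempty and compact, and the safe region $X\supset X_0$ is open and bounded.

An \emph{asynchronous $\eps$-solution} is an absolutely continuous curve on a compact interval that satisfies
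\begin{equation}\label{eq:async}
\dot x_i=\lambda_i(t)\big(f_i(x,u_i(t))+d_i(t)\big),\qquad i\in V,
\end{equation}
almost everywhere, for measurable $\lambda_i(t)\in[0,1]$, $u(t)\in U$ and $|d(t)|_\infty\le\eps$. Thus $\lambda_i$ is the rate of the $i$th clock. It is an \emph{$\eps$-solution} if all $\lambda_i\equiv1$.

\begin{definition}[Robust and Asynchronous Safety]
System \eqref{eq:sys} is \emph{robustly safe} if, for some $\eps>0$, every $\eps$-solution starting within distance $\eps$ of $X_0$ stays at distance greater than $\eps$ from $\R^n\setminus X$. Distances here are taken in $|\cdot|_\infty$, and $\eps$ is called a margin. The system is \emph{asynchronously safe} if the same holds for asynchronous $\eps$-solutions.
\end{definition}

The lower dimensional spaces are specified by a family $\E$ of subsets of $V$, called \emph{views}, whose union is $V$. The \emph{overlap graph} $G$ on $V$ joins two subsystems if some view contains both. It need not be related to the physical coupling in \eqref{eq:sys}.

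\begin{definition}[Composite Safety Set]
A set $C\subset\R^n$ is \emph{$\E$-composite} if it is a finite union of sets
\[
\{x:\ x_E\in A_E\ \text{for all }E\in\E\},
\]
where the $A_E\subset\R^{n_E}$ are arbitrary. It is an \emph{$\E$-safety set} if, in addition, $X_0\subset\operatorname{int}C$, $\overline C\subset X$, and for some $\eps>0$ no $\eps$-solution leaves $C$.
\end{definition}

A system with an $\E$-safety set is robustly safe. We will use the following form of the converse barrier theorem (cf.\ \cite{ratschan,liu,maghenem}).

\begin{lemma}\label{lem:smooth}
If \eqref{eq:sys} is robustly safe, there are a smooth function $b$ and a number $a>0$ such that $b>a$ on $X_0$, $b<-a$ outside $X$, and $\nabla b(x)f(x,u)>0$ for all $u\in U$ and all $x$ in the compact set $\Omega=\{|b|\le a\}$.
\end{lemma}
\pf{Proof} See Appendix~A. \done

\section{Composite Barrier Function}

Take finitely many $C^1$ functions $h_k$, each depending only on $x_E$ for some $E\in\E$. Given a finite family $\mathcal J$ of index sets, put
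\begin{equation}\label{eq:h}
h(x)=\max_{J\in\mathcal J}\ \min_{k\in J}\ h_k(x).
\end{equation}
The index $k$ is \emph{active} at $x$ if $x$ lies in the closure of the interior of $\{h=h_k\}$. A row vector $p$ is \emph{increasing at} $x$ if $pf(x,u)>0$ for all $u\in U$. This is an open condition on $(p,x)$.

\begin{definition}[Composite Barrier Function]
The function \eqref{eq:h} is an \emph{$\E$-barrier function} if $h>0$ on $X_0$, $\{h\ge0\}\subset X$, and $\nabla h_k(x)$ is increasing at $x$ whenever $h(x)=0$ and $k$ is active at $x$. It is called \emph{affine} if every $h_k$ is affine.
\end{definition}

The construction in \cite{lyu} corresponds to two single-subsystem functions and one index set.

\begin{proposition}\label{prop:sound}
If $h$ is an $\E$-barrier function, then $\{h\ge0\}$ is an $\E$-safety set.
\end{proposition}
\pf{Proof}
Only invariance needs proof. The finitely many closed sets $\{h=h_k\}$ cover $\R^n$, so their interiors have dense union. Hence some index is active at every point. The set $\{h=0\}$ is compact, and each index is active on a closed set. So there are $\eps>0$ and a neighborhood $O$ of $\{h=0\}$ on which $\nabla h_k(x)(f(x,u)+d)>0$ for active $k$, $u\in U$ and $|d|_\infty\le\eps$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Therefore $h$ is nondecreasing along an $\eps$-solution while it is in $O$.
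\done

The next lemma is the source of all our necessary conditions. A composite set that is robustly invariant for \eqref{eq:sys} is invariant for many more curves.

\begin{lemma}\label{lem:transfer}
Let $C$ be $\E$-composite, and suppose that no $\eps$-solution leaves $C$. Let $x(\cdot)$ be absolutely continuous. Suppose that for almost every $t$ and every clique $Q$ of $G$,
\begin{equation}\label{eq:clique}
\dot x_Q(t)=\lambda\big(f(x(t),u)+d\big)_Q
\end{equation}
for some $\lambda\ge0$, $u\in U$ and $|d|_\infty\le\eps/2$, which may depend on $t$ and $Q$. Then $x(\cdot)$ does not leave $\overline C$.
\end{lemma}
\pf{Proof} See Appendix~B. \done

For the sufficient conditions, let $P=-P$ be a finite set of unit row vectors, each supported on a view, and let $\eta>0$. A continuous path $z:[0,1]\to\R^n$ is \emph{$(P,\eta)$-admissible} if
\begin{equation}\label{eq:adm}
p\big(z(t)-z(s)\big)\ge-\eta
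\end{equation}
whenever $s\le t$ and $p\in P$ is increasing at every point of $z([s,t])$. Subpaths of admissible paths are admissible.

\begin{lemma}\label{lem:alt}
If no $(P,\eta)$-admissible path in $\overline X$ leads from $X_0$ to $\partial X$, then there is an $\E$-barrier function whose pieces have the form $px-c$ with $p\in P$. For each $p$, at most $3+\eta^{-1}\operatorname{diam}(pX)$ values of $c$ are used.
\end{lemma}
\pf{Proof} See Appendix~C. \done

We can now characterize what is achievable with one subsystem at a time.

\begin{theorem}\label{thm:clock}
Let $\E=\{\{1\},\dots,\{N\}\}$. The following are equivalent:

(i) there is an $\E$-safety set, that is, a safety set which is a finite union of products $A_1\times\dots\times A_N$;

(ii) there is an affine $\E$-barrier function;

(iii) system \eqref{eq:sys} is asynchronously safe.

Moreover, let (iii) hold with margin $\eps\le1$. On the closed $1$-neighborhood of $X$, let $M\ge1$ bound every $|f_i|$, and let $L\ge1$ be a Lipschitz constant in $x$ of every $f_i$, with distances taken in $|\cdot|_\infty$. Then the number of pieces in (ii) that depend on $x_i$ can be bounded in terms of $n_i,\eps,M,L$ and the $|\cdot|_\infty$-diameter of $X$ alone.
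\end{theorem}

\pf{Proof}
Proposition~\ref{prop:sound} gives (ii)$\Rightarrow$(i). If $C$ is as in (i), then Lemma~\ref{lem:transfer} shows that no asynchronous $\eps$-solution leaves $\overline C$ when $\eps$ is small. Since $X_0\subset\operatorname{int}C$ and $\overline C\subset X$ are compact, (iii) follows.

Assume (iii), and put
\[
\theta=\frac{\eps}{32M},\qquad\delta=\frac{\eps^2}{20ML},\qquad\eta=\frac{\theta\delta}{2}.
\]
For each $i$, take a finite symmetric $\theta$-net of the unit row vectors supported on $\{i\}$. Let $P$ be the union of these nets. By Lemma~\ref{lem:alt}, both (ii) and the final assertion follow if no admissible path $z$ in $\overline X$ leads from $X_0$ to $\partial X$. Suppose that one does. We construct an asynchronous $\eps$-solution that follows it.

\textbf{Step 1.} Fix $i$. Let $t_0=0$, and let $t_{k+1}$ be the first time after $t_k$ at which $|z_i(t)-z_i(t_k)|=\delta$. This defines finitely many times $t_0<\dots<t_q$. For $k<q$, put $\Delta=z_i(t_{k+1})-z_i(t_k)$ and
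\[
H=\conv\{f_i(z(s),u_i):\ s\in[t_k,t_{k+1}],\ u_i\in U_i\}.
\]
We claim that $\dist(\R_+\Delta,H)\le\eps/4$. Otherwise, separation gives a unit row vector $p_0$ with $p_0\Delta\le0$ and $p_0v>\eps/4$ for all $v\in H$. Let $p_1$ be the normalization of $p_0-\eps\Delta^{\rm T}/(8M\delta)$, a nonzero vector of norm at most $2$. Then $p_1v>\eps/16$ on $H$ and $p_1\Delta\le-2\theta\delta$. A member $p$ of the $i$th net with $|p-p_1|\le\theta$ is positive on $H$ and satisfies $p\Delta\le-\theta\delta<-\eta$. This contradicts \eqref{eq:adm}.

Thus $|\sigma\Delta-v|\le\eps/4$ for some $\sigma\ge0$ and $v\in H$. Put $\tau=(\sigma+\eps/(4\delta))^{-1}$, and write $v$ as a finite convex combination. We obtain
\begin{equation}\label{eq:burst}
\Delta=\sum_l\tau_l\big(f_i(z(s_l),u^l)+e\big),
\end{equation}
where $s_l\in[t_k,t_{k+1}]$, $u^l\in U_i$, $|e|\le\eps/2$, $\tau_l>0$ and $\sum_l\tau_l=\tau\le4\delta/\eps$.

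\textbf{Step 2.} Regard each summand in \eqref{eq:burst} as a \emph{move} with label $s_l$. In this move, subsystem $i$ travels for time $\tau_l$ with velocity $f_i(z(s_l),u^l)+e$, and the others stand still. Starting from $z(0)$, perform the moves of all subsystems and all intervals in increasing order of label, breaking ties by increasing $k$. Call the resulting curve $y$.

Consider an instant during a move with label $s$. Fix any subsystem $j$, and use its times $t_k$, with the conventions $t_{-1}=0$ and $t_{q+1}=1$. Let $k$ index its first interval with an unfinished move, or let $k=q$ if there is none. Then $s\in[t_{k-1},t_{k+1}]$, so $|z_j(s)-z_j(t_k)|\le2\delta$. The earlier intervals have brought $y_j$ exactly to $z_j(t_k)$. Speeds are at most $2M$, so $|y_j-z_j(t_k)|\le8M\delta/\eps$. Hence
\[
|y-z(s)|_\infty\le10M\delta/\eps=\eps/(2L).
\]
The velocity of the moving subsystem is therefore within $\eps$ of $f_i(y,u^l)$. So $y$ is an asynchronous $\eps$-solution, with rates in $\{0,1\}$. It starts in $X_0$ and ends within distance $\delta<\eps$ of $z(1)\notin X$, contrary to (iii).
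\done

The two examples below compare Theorem~\ref{thm:clock} with the small-gain condition.

\begin{example}
Consider the scalar subsystems $\dot x_1=-x_1+k_1x_2$ and $\dot x_2=-x_2+k_2x_1$. If $|k_1k_2|<1$, a rectangle is a safety set once $X$ is large enough. Let $|k_1k_2|\ge1$. Run the second subsystem alone for a long time, and then the first. This replaces $x_1$ by approximately $k_1k_2x_1+d_1$. With the right sign of $d_1=\pm\eps$, each round increases $|x_1|$ by at least $\eps/2$. So no finite union of products is a safety set, for any bounded $X$, even though the system is exponentially stable when $k_1k_2\le-1$. Here the small-gain condition is necessary for the entire class of constructions.
\end{example}

\begin{example}
Unions can go far beyond small gain. Consider
\[
\dot x_i=-\nabla_i\Phi(x)^{\rm T}+u_i,\qquad|u_i|\le r,
\]
where $\Phi$ is $\mu$-strongly convex with $L$-Lipschitz gradient. For $J\subset V$, let $x^J$ minimize $\Phi$ over the blocks in $J$, the others being those of $x$. The function $\Phi_J(x)=\Phi(x^J)$ is $C^1$ with gradient $\nabla\Phi(x^J)$, whose blocks in $J$ vanish. Put $c_0=0$,
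\[
c_{k+1}=c_k+\big(L\sqrt{2c_k/\mu}+r+\eps\big)^2/(2\mu),
\]
and $\Psi=\max_J(\Phi_J+c_{|J|})$. Suppose that $J$ attains the maximum at $x$, with $|J|=k$. Comparison with $\emptyset$ gives $|x-x^J|\le\sqrt{2c_k/\mu}$. For $i\notin J$, comparison with $J\cup\{i\}$ gives
\[
|\nabla_i\Phi(x^J)|\ge\sqrt{2\mu(c_{k+1}-c_k)}\ge L|x-x^J|+r+\eps.
\]
Hence $\nabla_i\Phi(x^J)\dot x_i\le0$ in \eqref{eq:async}, and $\Psi$ is nonincreasing along asynchronous $\eps$-solutions. (Compare the boundedness of successive projections in \cite{aharoni}.) We have $\Phi\le\Psi\le\Phi+c_N$, and $c_N=\Gamma(r+\eps)^2$ with $\Gamma$ depending only on $N,\mu,L$. By Theorem~\ref{thm:clock}, an affine barrier function with single-subsystem pieces exists whenever
\[
\{\Phi\le\textstyle\max_{X_0}\Phi+\Gamma r^2\}\subset X.
\]

This applies to the scalar network $\dot x_i=-x_i-\kappa\sum_{j\ne i}x_j+u_i$ for every $\kappa\in(0,1)$. If a single product with factors of widths $w_i>0$ were a safety set, its corners would give $w_i\ge\kappa\sum_{j\ne i}w_j$, and hence $\kappa(N-1)\le1$. Unions of products succeed however large $\kappa(N-1)$ is.
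\end{example}

\section{Safety Verification with Overlapping Views}

We now fix the dimensions $n_i$ and a family $\E$, and ask whether robust safety alone guarantees an $\E$-safety set.

\begin{theorem}\label{thm:pairs}
(i) If $G$ is complete, every robustly safe system \eqref{eq:sys} has an affine $\E$-barrier function.

(ii) If $G$ is not complete, there are $X_0$, $X$ and a robustly safe affine system without inputs that has no $\E$-safety set.
\end{theorem}

\begin{remark}
Let $b$ be an ISSf-barrier function with gain $\gamma$ in the sense of \cite{lyu}. Assume that its superlevel sets are compact, that $\{b\ge0\}\ne\emptyset$, and that $|u|\le r$ on $U$. For every $\kappa>0$, the system is robustly safe for $X_0=\{b\ge-\gamma(r)\}$ and $X=\{b>-\gamma(r)-\kappa\}$, because $b$ increases strictly on the intermediate levels. So inequalities involving two subsystems at a time recover the ISSf bound up to an arbitrarily small loss, with no gain condition.
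\end{remark}

Far fewer views are needed if exceptional systems are excluded. Let $\operatorname{comp}(G-S)$ be the number of components left when the vertices in $S$ are deleted. Consider the condition
\begin{equation}\label{eq:tough}
\operatorname{comp}(G-S)\le\max\{1,n_S\}\quad\text{for all }S\subsetneq V.
\end{equation}
When all subsystems are scalar, it says that $G$ is $1$-tough \cite{chvatal}.

\begin{theorem}\label{thm:tough}
Consider smooth systems without inputs.

(i) Suppose that \eqref{eq:tough} holds, and let $f$ be any smooth vector field. For Lebesgue almost every polynomial vector field $q$ of degree at most $n$, the system $\dot x=f(x)+q(x)$ has an affine $\E$-barrier function for every pair $(X_0,X)$ for which it is robustly safe.

(ii) Suppose that \eqref{eq:tough} fails. Then there are $X_0$, $X$ and an affine vector field $f$ such that every smooth vector field sufficiently $C^1$-close to $f$ on $[-10,10]^n$ is robustly safe and has no $\E$-safety set.
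\end{theorem}

\begin{remark}
Deleting $k\ge1$ vertices leaves at most $k$ components of a cycle and at most $k+1$ components of a path. So the ring $\{1,2\},\{2,3\},\dots,\{N,1\}$ satisfies \eqref{eq:tough}, and so does the chain without $\{N,1\}$ if all $n_i\ge2$. For two views $E_1,E_2\ne V$, condition \eqref{eq:tough} is equivalent to $n_{E_1\cap E_2}\ge2$.

The mechanism is as follows. A moving subsystem synchronizes all the views that contain it. The components of $G-S$ can therefore drift apart only while the subsystems in $S$ are at rest. Keeping them at rest imposes $n_S$ equations on $\operatorname{comp}(G-S)-1$ relative clock rates.
\end{remark}

The proofs use two more lemmas. Put $F(x)=\conv f(x,U)$, which equals $\prod_iF_i(x)$ with $F_i(x)=\conv f_i(x,U_i)$. Let $K(x)$ be the closed convex cone of all $v$ such that $pv\ge0$ for every $p$ that is supported on a view and increasing at $x$. If $Q$ is contained in a view, then
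\begin{equation}\label{eq:bipolar}
v\in K(x),\ \ 0\notin F_Q(x)\quad\Longrightarrow\quad v_Q\in\R_+F_Q(x).
\end{equation}
Indeed, $\R_+F_Q(x)$ is then a closed convex cone, and each functional that is nonnegative on $F_Q(x)$ is a limit of functionals that are positive on it.

Call a compact set $A$ \emph{transversal} if some $C^1$ map $\varphi$ vanishes on $A$ and satisfies $D\varphi(x)v\ne0$ for all $x\in A$ and $v\in K(x)\setminus\{0\}$.

\begin{lemma}\label{lem:remove}
Let \eqref{eq:sys} be robustly safe, and take $\Omega$ from Lemma~\ref{lem:smooth}. Suppose that the points $x\in\Omega$ with $K(x)\not\subset\R_+F(x)$ are covered by countably many transversal sets. Then there is an affine $\E$-barrier function.
\end{lemma}
\pf{Proof} See Appendix~D. \done

For the second lemma, let $f$ be smooth and without inputs. Write $f^Q$ for the field obtained by setting the blocks of $f$ outside $Q$ to zero. Fix $S$ with $\emptyset\ne S\ne V$. Let $S^\circ$ consist of the vertices of $S$ with no neighbor outside $S$. List as $Y_1,\dots,Y_r$ the fields $f^Q$, with $Q$ a component of $G-S$, together with the $n_{S^\circ}$ constant coordinate fields of $x_{S^\circ}$. They are linearly independent on
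\[
Z_S=\{x:\ f_i(x)=0\text{ if and only if }i\in S\}.
\]
Under \eqref{eq:tough}, $G$ is connected, so $S\setminus S^\circ\ne\emptyset$. Every component of $G-S$ is also a component of $G-(S\setminus S^\circ)$. Applying \eqref{eq:tough} to $S\setminus S^\circ$ gives
\begin{equation}\label{eq:count}
r=\operatorname{comp}(G-S)+n_{S^\circ}\le n_S.
\end{equation}

\begin{lemma}\label{lem:generic}
Assume \eqref{eq:tough}. For every smooth $f$ and almost every polynomial field $q$ of degree at most $n$, the following holds with $f+q$ in place of $f$. Each $Z_S$, $\emptyset\ne S\ne V$, is a countable union of compact sets $A$, each admitting a smooth $\varphi:\R^n\to\R^r$ such that $\varphi=0$ on $A$ and the matrix $(Y_k\varphi_l)_{k,l\le r}$ of Lie derivatives is invertible on $A$.
\end{lemma}
\pf{Proof} See Appendix~E. \done

\pf{Proof of Theorem~\ref{thm:pairs}(i)}
Let $x\in\Omega$ and $v\in K(x)$. Since $\nabla b(x)$ is increasing at $x$, there is an index $k$ with $0\notin F_k(x)$. Each set
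\[
\Lambda_i=\{\lambda\ge0:\ v_i\in\lambda F_i(x)\}
\]
is an interval, because $F_i(x)$ is convex. By \eqref{eq:bipolar}, $\Lambda_i$ meets $\Lambda_j$ unless both $F_i(x)$ and $F_j(x)$ contain $0$. In that case both intervals are nonempty, since they meet $\Lambda_k$, and both are unbounded above. So they meet as well. Finitely many pairwise intersecting intervals have a common point, and hence $v\in\R_+F(x)$. Lemma~\ref{lem:remove} applies with an empty exceptional set.
\done

\pf{Proof of Theorem~\ref{thm:tough}(i)}
Take $q$ as in Lemma~\ref{lem:generic}, and write $f$ for $f+q$. Let $x\in\Omega$, $v\in K(x)$ and $S=\{i:f_i(x)=0\}$. Then $S\ne V$. By \eqref{eq:bipolar}, $v_i=\lambda_if_i(x)$ with $\lambda_i\ge0$ for $i\notin S$. Moreover, $\lambda_i=\lambda_j$ for adjacent $i,j\notin S$, and $v_j=0$ for $j\in S\setminus S^\circ$.

If $S=\emptyset$, connectedness gives $v\in\R_+f(x)$. Otherwise $v$ lies in the span of $Y_1(x),\dots,Y_r(x)$, so the compact sets in Lemma~\ref{lem:generic} that meet $\Omega$ have transversal intersections with $\Omega$. Lemma~\ref{lem:remove} completes the proof.
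\done

\pf{Proof of Theorems~\ref{thm:tough}(ii) and~\ref{thm:pairs}(ii)}
Let $S$ violate \eqref{eq:tough}, and put $m=\max\{1,n_S\}$. Partition $V\setminus S$ into nonempty sets $V_0,\dots,V_m$ with no edges between different sets. Choose a scalar coordinate $y_k$ of a subsystem in $V_k$. Let $w_1,\dots,w_{n_S}$ be the coordinates of $x_S$, and let $\xi$ collect all other coordinates. Define $f$ by
\begin{equation}\label{eq:ex}
\dot y_k=1-y_k,\quad\dot w_k=-w_k+y_k-2y_0,\quad\dot\xi=-\xi,
\end{equation}
and take
\begin{align*}
X_0&=[-1/20,1/20]^n,\\
X&=\{x\in(-10,10)^n:\ |y_1-y_0|<1/5\}.
\end{align*}
For $\eps=0.01$, the $\eps$-solutions starting within $\eps$ of $X_0$ keep $|y_1-y_0|\le0.12$ and all coordinates in $[-4,4]$. So $f$ is robustly safe, as is every $\tilde f$ sufficiently close to it on the cube.

Put $\lambda_0=1/(1-y_0)$ and $\lambda_k=2/(1-y_k)$ for $k\ge1$. The segment
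\begin{equation}\label{eq:seg}
y_0=t,\quad y_k=2t\ \ (k\ge1),\quad w=0,\quad\xi=0,
\end{equation}
with $0\le t\le1/4$, is an integral curve of $\sum_k\lambda_kf^{V_k}$. It starts at $0$ and ends outside $\overline X$.

Let $\tilde f$ be smooth and $C^1$-close to $f$. If $S=\emptyset$, keep the same $\lambda_k$ and the initial point $0$. Otherwise, keep $\lambda_0$, and determine $\lambda_1(x),\dots,\lambda_m(x)$ from the $m$ linear equations
\[
D\tilde f_S(x)\sum_{k=0}^m\lambda_k(x)\tilde f^{V_k}(x)=0.
\]
For $\tilde f=f$, their matrix is $\operatorname{diag}(1-y_k)$, and their solution is the one above. So near the segment the new rates are smooth, positive and uniformly close to the old ones. The contraction principle, applied to $w\mapsto w+\tilde f_S$ at $y=0$, $\xi=0$, gives an initial point near $0$ at which $\tilde f_S=0$.

In either case, the integral curve of $\sum_k\lambda_k\tilde f^{V_k}$ stays close to \eqref{eq:seg}, and therefore leads from $X_0$ out of $\overline X$. Along it, $\dot x_S=0$ and $\tilde f_S=0$. Every clique of $G$ meets at most one $V_k$, so \eqref{eq:clique} holds with $d=0$. By Lemma~\ref{lem:transfer}, $\tilde f$ has no $\E$-safety set.

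For Theorem~\ref{thm:pairs}(ii), choose nonadjacent $i,j$. Take $m=1$, $V_0=\{i\}$, $V_1=\{j\}$ and $S=V\setminus\{i,j\}$, and replace the equations for $w$ in \eqref{eq:ex} by $\dot w=-w$. This system is robustly safe for the same $X_0$ and $X$, and \eqref{eq:seg} again satisfies \eqref{eq:clique}.
\done

\section{Conclusion}

For bounded safe regions, safety sets built from single-subsystem sets exist exactly for the systems that tolerate independent clocks. Sets on all pairs of subsystems cover every robustly safe system with separate bounded inputs. For almost every smooth system without inputs, an overlap graph satisfying \eqref{eq:tough} is enough, and this condition cannot be weakened. It remains to identify classes of systems for which the max--min formula can be kept short.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $\eps$ be a margin, and let $\mathcal R\subset X$ be the closure of the set reached from $X_0$ by $\eps$-solutions. By continuous dependence, no $\eps$-solution with constant $u$ and $d$ leaves $\mathcal R$. Let $\rho$ be the Euclidean distance to $\mathcal R$.

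Suppose that $\rho$ is differentiable at $x\notin\mathcal R$, and let $y\in\mathcal R$ be a nearest point. Then $\nabla\rho(x)=(x-y)^{\rm T}/|x-y|$. The solution from $y$ with $d=\eps\nabla\rho(x)^{\rm T}$ stays in $\mathcal R$, which forces $\nabla\rho(x)f(y,u)\le-\eps$. Hence, for small $a>0$, we have $\{\rho\le4a\}\subset X$ and $\nabla\rho(x)f(x,u)\le-\eps/2$ for almost every $x$ with $0<\rho(x)<4a$. Take $b=2a-\rho*\psi$, where $\psi$ is a mollifier with sufficiently small support.
\done

\subsection{Proof of Lemma~\ref{lem:transfer}}

Suppose that $x^*=x(t^*)\in\overline C$, while $x(t)\notin\overline C$ for all $t$ slightly larger than $t^*$. Choose an open ball $W$ about $x^*$ on which $|f(x,u)-f(x^*,u)|_\infty\le\eps/4$ for all $u\in U$. Put
\[
T=\{f(x^*,u)+d:\ u\in U,\ |d|_\infty\le3\eps/4\}.
\]
Segments in $W$ with velocity in $T$ are $\eps$-solutions. Thus
\begin{equation}\label{eq:cone}
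y\in C\cap W,\ \ y+tv\in W\ \Longrightarrow\ y+tv\in C
\end{equation}
for $t\ge0$ and $v\in T$.

\textbf{Step 1: $\overline C$ is locally bounded by a Lipschitz graph.}
Fix $v_0\in f(x^*,U)$ and a small $t_0>0$. The set $T$ contains a ball about $v_0$, and $x^*$ is a limit of points both in and outside $C$. By \eqref{eq:cone}, $x^*+t_0v_0$ is interior to $C$, and $x^*-t_0v_0$ is interior to its complement. For $y$ in a small ball $W'$ about $x^*$, the number
\[
g(y)=\sup\{t\in[-2t_0,2t_0]:\ y-tv_0\in C\}
\]
therefore lies in $[-t_0,t_0]$.

Let $y\ne y'$ in $W'$, and put $s=4|y'-y|_\infty/(3\eps)$. Applying \eqref{eq:cone} with $v=v_0+(y'-y)/s$ gives $g(y')\ge g(y)-s$. So $g$ is Lipschitz. Within $W'$ we also have $g(y+tv_0)=g(y)+t$, and $g(y+tv)\ge g(y)$ for $v\in T$ and $t\ge0$. Finally, $\{g>0\}\subset C\cap W'\subset\{g\ge0\}$. It follows that $\overline C\cap W'=\{g\ge0\}$ and $g(x^*)=0$.

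\textbf{Step 2: each normal is supported on a clique.}
Let $g$ be differentiable at a point $y$ close to $x^*$, with gradient $p$. Then $p\ge0$ on $T$. The function $g$ vanishes at $y^0=y-g(y)v_0$ and has the same gradient there.

Suppose that $p_i\ne0$ and $p_j\ne0$ for nonadjacent $i\ne j$. Choose vectors $e_i,e_j$ in these two blocks with $pe_i=pe_j=1$, and put
\[
C_s=\{t:\ y^0+se_i-te_j\in C\}.
\]
No view contains both $i$ and $j$. So $C$ meets this plane in a finite union of product sets, and there are only finitely many different sets $C_s$. However,
\[
g(y^0+se_i-te_j)=s-t+o(|s|+|t|).
\]
With $s_k=4^{-k}$ and $k$ large, the number $s_k/2$ belongs to $C_{s_k}$ but to no $C_{s_l}$ with $l>k$. This gives infinitely many different sets, a contradiction. (This is the usual reason why an order relation is not a finite union of rectangles.)

\textbf{Step 3.}
By Step 2 and \eqref{eq:clique}, every such gradient $p$ satisfies $p\dot x(t)\ge0$ for almost every $t$ near $t^*$. For $t>t^*$ close to $t^*$, the vector $v=x(t)-x^*$ therefore satisfies $\nabla g(y)v\ge0$ for almost every $y$ in a fixed ball about $x^*$. Mollifying $g$ shows that it is nondecreasing in the direction $v$ on that ball. Hence $g(x(t))\ge0$, contrary to $x(t)\notin\overline C$.
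\done

\subsection{Proof of Lemma~\ref{lem:alt}}

For each pair $\pm p$ in $P$, take finitely many parallel hyperplanes $px=c_p+k\eta$ with consecutive integers $k$, so that $\overline X$ lies strictly between the first and the last. At most $3+\eta^{-1}\operatorname{diam}(pX)$ are needed. Choose the offsets $c_p$ so that the hyperplanes through any point have linearly independent normals. This excludes only a null set of offsets.

A \emph{cell} is the closure of a component of the complement of these hyperplanes. Two cells are adjacent if exactly one hyperplane separates their interiors. A step from a cell $R\subset\{px\ge c\}$ to an adjacent cell $R'\subset\{px\le c\}$ is \emph{allowed} if $p$ fails to be increasing at some point of $R\cap R'$. Call such a point a witness. Let $C$ be the union of the cells reachable by allowed steps from cells that meet $X_0$.

Suppose that $C\not\subset X$. Join a point of $X_0$, successive witnesses, and a point outside $X$ by segments inside the successive cells. Stop this path $z$ when it first meets $\partial X$. If $p$ is increasing on $z([s,t])$, then no step between $s$ and $t$ crosses a hyperplane $px=c$ downward. The slab of width $\eta$ containing the cell at time $t$ is thus not below the one at time $s$. This proves \eqref{eq:adm}, contrary to the hypothesis. Hence $C\subset X$.

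Let $\mathcal L$ be the set of affine functions $\pm(px-c)$ that define the hyperplanes. Call $J\subset\mathcal L$ a \emph{term} if it contains no opposite pair and $\bigcap_{\ell\in J}\{\ell\ge0\}\subset C$. Define
\[
h=\max_{J\text{ a term}}\ \min_{\ell\in J}\ \ell.
\]
Every reachable cell gives a term, so $\{h\ge0\}=C$.

Fix $x\in C$, and let $\mathcal L_+=\{\ell\in\mathcal L:\ell(x)>0\}$. If $m$ hyperplanes pass through $x$, then exactly $2^m$ cells contain $x$, one for each choice of sides. Let $I\subset\mathcal L$ consist of functions vanishing at $x$, with no opposite pair. Then $I\cup\mathcal L_+$ is a term if and only if every cell that contains $x$, and on which all members of $I$ are nonnegative, is reachable. For $x\in X_0$ this holds with $I=\emptyset$, so $h(x)>0$.

Now let $h(x)=0$. Near $x$, only terms whose minimum at $x$ is zero matter, and their members in $\mathcal L_+$ do not affect the minimum. So near $x$ we have $h=\max_I\min_{\ell\in I}\ell$, where $I$ ranges over the minimal sets for which $I\cup\mathcal L_+$ is a term. These sets are nonempty.

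Let $\ell$ belong to such an $I$. By minimality, there is an unreachable cell $R'\ni x$ on which the members of $I\setminus\{\ell\}$ are nonnegative. Necessarily $\ell\le0$ on $R'$. Its neighbor $R$ across $\{\ell=0\}$ is reachable, so the step from $R$ to $R'$ is not allowed. Since $x\in R\cap R'$, the vector $\nabla\ell$ is increasing at $x$. Any piece that is active at $x$ agrees with one of these functions $\ell$ on an open set, and hence equals it. Thus $h$ is an $\E$-barrier function.
\done

\subsection{Proof of Lemma~\ref{lem:remove}}

Let $P_m$ be a finite symmetric set of unit row vectors supported on views, containing a $1/m$-net for each view. Call a $(P_m,1/m)$-admissible path an \emph{$m$-path}. For compact $W\subset\Omega$, write $y\leadsto_Wy'$ if there are $m$-paths in $W$, along a sequence $m\to\infty$, whose initial and final points tend to $y$ and $y'$. This relation is closed.

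Take $b$ from Lemma~\ref{lem:smooth}, and choose $c>0$ with $\nabla b(x)v\ge2c|v|$ for all $x\in\Omega$ and $v\in\R_+F(x)$. Call $W$ \emph{good} if
\begin{equation}\label{eq:good}
y\leadsto_Wy'\quad\Longrightarrow\quad b(y')-b(y)\ge c|y'-y|.
\end{equation}
Call a point good if it has a good neighborhood. All neighborhoods below are compact and relative to $\Omega$. We will show that $\Omega$ is good.

\textbf{Step 1.} For $x\in\Omega$ and $\theta>0$, there is a neighborhood $W$ of $x$ such that
\begin{equation}\label{eq:secant}
y\leadsto_Wy'\ \Longrightarrow\ \dist(y'-y,K(x))\le\theta|y'-y|.
\end{equation}
Indeed, the unit vectors at distance at least $\theta$ from $K(x)$ form a compact set. It is covered by finitely many half-spaces $\{v:pv<0\}$, where $p$ is a unit row vector that is supported on a view and increasing at $x$. For small $W$ and large $m$, the approximants of these $p$ in $P_m$ are increasing on $W$. Passing to the limit in \eqref{eq:adm} gives $p(y'-y)\ge0$ for each of them, which proves \eqref{eq:secant}.

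Since $b$ is $C^1$, it follows that every $x$ with $K(x)\subset\R_+F(x)$ is good.

\textbf{Step 2.} A compact set $W$ of good points is good. To see this, choose finitely many good sets $W_l$ and $\rho>0$ so that every subset of $W$ of diameter at most $2\rho$ lies in some $W_l$. Fix $\kappa\in(0,c)$. By compactness, for all large $m$, each $m$-path in a set $W_l$, with endpoints $y,y'$, satisfies
\[
b(y')-b(y)\ge c|y'-y|-\kappa\rho.
\]
Cut an $m$-path in $W$ each time it first reaches distance $\rho$ from the previous cut. On each full piece, $b$ increases by at least $(c-\kappa)\rho$. Summing, the endpoints of the whole path satisfy
\[
b(y')-b(y)\ge(c-\kappa)|y'-y|-\kappa\rho.
\]
Let $m\to\infty$, and then $\kappa\to0$.

\textbf{Step 3.} Suppose that the compact set $B$ of points that are not good is nonempty. By Step 1, it is covered by countably many transversal sets. Baire's theorem gives a point $x\in B$, a neighborhood $W$ of $x$, and a transversal set $A$ with $B\cap W\subset A$.

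Let $\varphi$ be the map associated with $A$. Then $|D\varphi(x)v|$ is bounded below by a positive multiple of $|v|$ on $K(x)$. Also $\varphi(y')-\varphi(y)=D\varphi(x)(y'-y)+o(|y'-y|)$ as $y,y'\to x$. By \eqref{eq:secant}, we may shrink $W$ so that
\begin{equation}\label{eq:rigid}
y,y'\in A,\quad y\leadsto_Wy'\quad\Longrightarrow\quad y=y'.
\end{equation}

We show that $W$ is good, contradicting $x\in B$. Take a sequence of paths realizing $y\leadsto_Wy'$. For $\sigma>0$, the set
\[
W_\sigma=\{w\in W:\ \dist(w,B\cap W)\ge\sigma\}
\]
is good by Step 2. If infinitely many of the paths lie in one $W_\sigma$, the inequality in \eqref{eq:good} follows.

Otherwise, for each $\sigma$, all but finitely many paths come within $\sigma$ of $B\cap W$. Cut them at the first and the last time at which they do so. Along a subsequence, the cut points converge to points $w_\sigma\leadsto_Ww'_\sigma$ within $\sigma$ of $B\cap W$. The initial and final pieces are single points or lie in $W_\sigma$. Hence
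\begin{align*}
b(w_\sigma)-b(y)&\ge c|w_\sigma-y|,\\
b(y')-b(w'_\sigma)&\ge c|y'-w'_\sigma|.
\end{align*}
Let $\sigma\to0$ along a sequence for which $w_\sigma$ and $w'_\sigma$ converge. The limits lie in $A$ and are related by $\leadsto_W$, so they coincide by \eqref{eq:rigid}. Adding the two inequalities gives the one in \eqref{eq:good}.

\textbf{Step 4.} Thus $B=\emptyset$, and $\Omega$ is good by Step 2. A path from $X_0$ to $\partial X$ has a subpath in $\Omega$ from $\{b=a\}$ to $\{b=-a\}$. If such $m$-paths existed for every $m$, a limit of their endpoints would violate \eqref{eq:good}. So Lemma~\ref{lem:alt} applies for some $m$.
\done

\subsection{Proof of Lemma~\ref{lem:generic}}

There are finitely many sets $S$, so fix one.

\textbf{Step 1: excluding contact of high order.}
Call $f$ \emph{degenerate} if, for some index $k_0$ and some smooth functions $\beta_k$, there is a curve $\zeta$ with
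\begin{equation}\label{eq:curve}
\dot\zeta=Y_{k_0}(\zeta)+\sum_{k\ne k_0}\beta_k(t)Y_k(\zeta),\qquad\dot\zeta(0)\ne0,
\end{equation}
such that the derivatives of $f_S\circ\zeta$ of orders $0,\dots,n$ vanish at $t=0$. We claim that $f+q$ is degenerate only for a null set of $q$.

Fix $k_0$ and the blocks of $q$ outside $S$. This fixes the fields $Y_k$. The $n$-jet of $\zeta$ at $0$ is a smooth function of the vector $\omega$ formed by $\zeta(0)$ and the derivatives of orders $0,\dots,n-1$ of the $\beta_k$ at $0$. This vector ranges over an open set of dimension $n+n(r-1)=nr$.

For fixed $\omega$, the linear map sending $q_S$ to the $n$-jet of $q_S\circ\zeta$ is onto $\R^{(n+1)n_S}$. Indeed, there is an affine function $\ell$ with $\ell(\zeta(t))=t+O(t^2)$, and its powers of degrees $0,\dots,n$ give a basis of scalar jets. So the pairs $(\omega,q_S)$ for which the jet of $(f_S+q_S)\circ\zeta$ vanishes form a smooth manifold of codimension $(n+1)n_S$. By \eqref{eq:count}, this codimension exceeds $nr$. The manifold therefore has smaller dimension than the space of all $q_S$, and its projection to that space is null.

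The full set of degenerate $q$ is $\sigma$-compact, being a finite union of projections of locally closed sets. Fubini's theorem proves the claim.

\textbf{Step 2: covering $Z_S$.}
Let $f$ be nondegenerate. Let $\mathcal A$ be the ring generated by $1$, the scalar components of $f$, and all their partial derivatives. It is countable, and each $Y_k$ maps it into itself.

Fix $x\in Z_S$, and put $\mathcal I=\{\psi\in\mathcal A:\psi(x)=0\}$. Let $s$ be the dimension of the span of the vectors
\[
\big(Y_1\psi(x),\dots,Y_r\psi(x)\big),\qquad\psi\in\mathcal I.
\]
Suppose that $s<r$. After renumbering the $Y_k$, choose $\varphi_1,\dots,\varphi_s\in\mathcal I$ such that $(Y_k\varphi_l(x))_{k,l\le s}$ is invertible. Define a vector field $\Theta$ by
\[
\Theta\psi=\det\begin{pmatrix}
Y_1\varphi_1&\cdots&Y_{s+1}\varphi_1\\
\vdots&&\vdots\\
Y_1\varphi_s&\cdots&Y_{s+1}\varphi_s\\
Y_1\psi&\cdots&Y_{s+1}\psi
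\end{pmatrix},
\]
with $\Theta=Y_1$ if $s=0$. It is a combination of $Y_1,\dots,Y_{s+1}$ with coefficients in $\mathcal A$, and the coefficient of $Y_{s+1}$ is nonzero at $x$. In particular, $\Theta(x)\ne0$.

For $\psi\in\mathcal I$, the function $\Theta\psi$ belongs to $\mathcal A$, and it vanishes at $x$ by the definition of $s$. Thus $\Theta\mathcal I\subset\mathcal I$. The components of $f_S$ lie in $\mathcal I$, so $f_S$ vanishes to infinite order along the integral curve of $\Theta$ through $x$. After a change of time, this curve has the form \eqref{eq:curve} with $k_0=s+1$. This contradicts nondegeneracy.

Hence $s=r$, and $x$ belongs to
\[
Z_S\cap\{\varphi=0\}\cap\{\det(Y_k\varphi_l)\ne0\}
\]
for some $\varphi\in\mathcal A^r$. There are countably many such sets. Each is locally closed, and is therefore a countable union of compact sets.
\done

\end{document}
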